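# Consensus and oscillations in PI controlled distribution networks with unequal lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a closed distribution network on a connected simple graph. The flows are set by linear PI controllers, and the outflows of a vertex are cut back while its storage is at its lower bound. Consensus of the pressures is known when all lower bounds correspond to the same pressure, and we determine what happens when these *floor pressures* differ. Assume that the total storage permits consensus strictly above the bounds. Then consensus is reached for all strictly convex storage functions and all positive gains if and only if every vertex of degree at least two has the lowest floor pressure in the network. If this condition fails by any amount, suitable quadratic storage functions and gains give sustained oscillations, however the cut-backs are divided among the edges. For quadratic storage functions and a common integral time, an explicit lower bound on that time restores consensus.

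## I. INTRODUCTION

In a distribution network a commodity is stored at the vertices of a graph and transported along its edges. Proportional-integral (PI) controllers on the edges can equalize the pressures at the vertices, but during transients they may draw from a vertex that is already empty. Wei and van der Schaft [1] prevent this by saturating the outflows of such a vertex. They show that the network still reaches consensus, provided that each lower bound is the minimizer of the corresponding storage function.

This hypothesis means that all vertices run empty at the same pressure. For water tanks, it means that all bottoms lie at the same elevation. Other bounds are treated in [1] by shifting the storage functions, but the controller then equalizes the pressures *relative to the bounds*. We ask whether the actual pressures still reach consensus when the bottoms are not level.

For connected simple graphs without external flows, and with enough storage to cover all bottoms, we characterize the configurations that reach consensus for every choice of tanks and linear PI gains. Leaves may be raised by any amount, while no other vertex may be raised at all. In the second case we construct an oscillation whose amplitude does not shrink with the difference in elevation. For cylindrical tanks we also give a tuning rule that works at all elevations.

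The closest earlier result is that of [1]. Graph conditions for PI control under constraints on the flows are given in [2], [3]. The projection discussed in [4] keeps the storage nonnegative but does not conserve mass. In [5], regulation is achieved under input and flow constraints, and nonnegativity of the storage is left for future work. Tuning rules for anti-windup PI control of stable agents with saturated inputs appear in [6]. Well-posedness of networks with feedback-controlled outflows is studied in [7]. To our knowledge, the effect of unequal floor pressures on the controller of [1] has not been examined.

Section II fixes the notation and Section III introduces the model. Section IV reviews the energy argument for equal floors. The results are stated in Section V and proved in Sections VI and VII. Section VIII concludes.

## II. PRELIMINARIES AND NOTATIONS

Throughout, $\mathcal G$ is a weakly connected directed graph with $n\ge2$ vertices and incidence matrix $B$. It is *simple*: there are no self-loops, and at most one edge joins any two vertices. The orientation only fixes signs. A *leaf* is a vertex with exactly one neighbor.

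For an edge vector $\mu$, we write $\mu_{ij}=-\mu_{ji}$ for its value in the direction from $i$ to $j$. Thus $(B\mu)_i=-\sum_j\mu_{ij}$, where the sum runs over the neighbors of $i$. The vector of ones is $\mathbf 1$, vector inequalities are element-wise, and $u^+=\max(u,0)$.

We use Barbalat's lemma: a uniformly continuous function whose integral over $[0,t]$ has a finite limit as $t\to\infty$ tends to zero.

## III. A NETWORK MODEL WITH PI CONTROLLER AND RATIONING

We translate the storage variables so that the constraints read $x\ge0$. Let $H(x)=\sum_iH_i(x_i)$, where each $H_i$ is strictly convex and $C^1$ on $[0,\infty)$. The *pressure* and the *floor* of vertex $i$ are
$$y_i=H_i'(x_i),\qquad a_i=H_i'(0).$$
The vertex is *empty* if $x_i=0$.

Let $R$ and $K$ be diagonal matrices of positive gains $r_{ij}=r_{ji}$ and $k_{ij}=k_{ji}$. The closed-loop system is
$$\dot x=B\phi,\qquad \dot\xi_{ij}=k_{ij}(y_i-y_j),\qquad \mu_{ij}=r_{ij}(y_i-y_j)+\xi_{ij}. \tag{1}$$
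This is the controller of [1] with $H_c(\eta)=\frac12\eta^TK\eta$ and $\xi=-K\eta$. The *commanded* flow $\mu$ and the *delivered* flow $\phi$ are related as follows. Whenever $\mu_{ij}\ge0$,
$$0\le\phi_{ij}\le\mu_{ij},\qquad\text{and}\qquad \phi_{ij}=\mu_{ij}\ \text{ if }x_i>0. \tag{2}$$
So only an empty vertex may withhold part of its outflows. The saturation scheme of [1] has this form. So does proportional rationing, which is also the clearing rule of [8]. Our results do not depend on which rule is used.

**Definition 1.** A *solution* is a locally absolutely continuous pair $(x,\xi)$ on $[0,\infty)$, with $x\ge0$, that satisfies (1) and (2) almost everywhere for some measurable $\phi$. A state is *feasible with level $\alpha$* if there is $\bar x>0$ with
$$H_i'(\bar x_i)=\alpha\ \text{ for all }i,\qquad \mathbf 1^T\bar x=\mathbf 1^Tx.$$
A solution starting at such a state *reaches consensus* if $y\to\alpha\mathbf 1$ and $\xi$ converges to an element of $\ker B$.

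The total storage $M=\mathbf 1^Tx$ is conserved. Hence $x$ and $y$ are bounded, and the level is constant along solutions. Feasibility implies $\alpha>\max_ia_i$.

**Proposition 2.** A solution exists from every state with $x\ge0$.

*Proof.* Extend $H_i'$ continuously to $\mathbb R$, and put
$$\phi_{ij}=\theta_i\mu_{ij}^+-\theta_j\mu_{ji}^+,\qquad \theta_i=\min(1,\nu x_i^+),\qquad \nu>0.$$
The resulting differential equation has a continuous right-hand side and preserves $x\ge0$ and $M$. Its solutions exist for all time and are locally Lipschitz, uniformly in $\nu$.

Along a subsequence $\nu\to\infty$, the pair $(x,\xi)$ converges locally uniformly and $\theta$ converges weak-$*$. The limit satisfies (1) with $0\le\theta_i\le1$, and $\theta_i=1$ almost everywhere on $\{x_i>0\}$. This gives (2). ∎

**Example III.1 (Hydraulic network).** A cylindrical tank has
$$H_i(x_i)=a_ix_i+\frac{x_i^2}{2c_i},\qquad y_i=a_i+\frac{x_i}{c_i}. \tag{3}$$
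In suitable units, the capacity $c_i>0$ is its cross-section, $a_i$ is the elevation of its bottom, and $y_i$ is the elevation of the water surface.

## IV. REVIEW OF THE CASE OF EQUAL FLOORS

The analysis in [1] rests on the energy $H(x)+\frac12\xi^TK^{-1}\xi$. Put $\zeta_{ij}=y_i-y_j$. The edge between $i$ and $j$ contributes
$$\zeta_{ij}(\xi_{ij}-\phi_{ij})=-r_{ij}\zeta_{ij}^2+\zeta_{ij}(\mu_{ij}-\phi_{ij}) \tag{4}$$
to the derivative of this energy.

Orient the edge so that $\mu_{ij}\ge0$. The last term vanishes unless $i$ is empty, in which case $\zeta_{ij}\le a_i-a_j$. It is therefore nonpositive when $a_i=a_j$. When $a_i>a_j$, withholding flow can increase the energy.

We also need the unconstrained result of [2], in the following form.

**Lemma 3.** A solution with a feasible initial state reaches consensus if no vertex is empty after some time.

*Proof.* Eventually $\phi=\mu$. By (4), $\xi$ is bounded and $B^Ty\in L^2$. Thus $x$ is Lipschitz, $y$ is uniformly continuous, and $B^Ty\to0$. Conservation of $M$ and strict convexity give $x\to\bar x$.

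Since $\dot x$ is eventually uniformly continuous, $\dot x\to0$ and hence $B\xi\to0$. Finally, $\xi-\xi(0)$ lies in $\operatorname{im}KB^T$, on which $B$ is injective. So $\xi$ converges. ∎

## V. NETWORKS WITH UNEQUAL FLOORS

**Definition 4 (Floor condition).** The pair $(\mathcal G,a)$ satisfies the *floor condition* if $a_i=\min_ja_j$ for every vertex $i$ that is not a leaf.

**Theorem 5.** Let $\mathcal G$ be simple and weakly connected, and let $a\in\mathbb R^n$.

(i) Suppose that the floor condition holds. Then, for all strictly convex $C^1$ functions $H_i$ with floors $a_i$ and all positive gains, every solution with a feasible initial state reaches consensus.

(ii) Suppose that it fails, and let $\alpha>\max_ja_j$. Then there are cylindrical tanks (3), positive gains, a vertex $i$, and a nonempty set $\mathcal O$ of states, open among the states of level $\alpha$, with the following property. Every solution starting in $\mathcal O$ has $y_i=a_i$ at arbitrarily large times and $y_i>2\alpha-a_i$ at arbitrarily large times.

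Hence consensus from all feasible states holds for all storage functions and gains if and only if the floor condition holds.

**Example V.1 (Hydraulic network continued).** Consider three tanks in a row with level bottoms, and keep enough water to cover all bottoms. Raising the outer tanks never destroys consensus. Raising the middle tank, or lowering an outer one, destroys it for some capacities and gains, however small the change.

For arbitrary floors, sufficiently slow integral action is a remedy.

**Theorem 6.** Consider cylindrical tanks (3) with arbitrary floors, and let $K=R/T$ with $T>0$. Put $C=\operatorname{diag}(c_i)$ and $c_{\min}=\min_ic_i$, and let $\lambda_2$ be the smallest positive eigenvalue of $C^{-1}BRB^T$. Every solution with a feasible initial state of level $\alpha$ and total storage $M$ reaches consensus if
$$T\ \ge\ \frac{3M}{\lambda_2\,c_{\min}\,(\alpha-\max_ia_i)}. \tag{5}$$

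The bound does not involve $\xi(0)$. It therefore covers arbitrarily large initial windup and arbitrarily large circulating flows.

## VI. STABILITY ANALYSIS

### A. Proof of Theorem 5(i)

Call a vertex *raised* if its floor is not minimal. Every raised vertex is a leaf, and its neighbor is not raised. The other vertices span a connected subgraph with equal floors, which we call the *core*. On a core edge, (4) is at most $-r_{ij}\zeta_{ij}^2$.

*The energy of a raised leaf.* Let $l$ be a raised leaf with neighbor $j$. We drop the indices from $\xi_{lj},\zeta_{lj},\mu_{lj},\phi_{lj},r_{lj},k_{lj}$, and define
$$b=\Big(\xi-\frac{k}{r}x_l\Big)^+,\qquad w=\xi-b=\min\Big(\xi,\frac krx_l\Big).$$
Note that $wb=kx_lb/r\ge0$. We replace the controller energy $\xi^2/2k$ of this edge by the $C^1$ function
$$S_l=\frac{\xi^2-b^2}{2k}=\frac{w^2}{2k}+\frac{x_lb}{r}\ \ge 0.$$
Up to a constant factor, this is the expression used for an inequality constraint in the augmented Lagrangian of [9].

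Since $\dot x_l=-\phi$, we have $\dot S_l=w\zeta-b\phi/r$. Also $\mu-w=r\zeta+b$. The edge therefore contributes
$$\dot S_l-\zeta\phi=-\frac{\Pi+wb}{r},\qquad \Pi:=(\mu-w)(\phi-w), \tag{6}$$
to the derivative of the modified energy. By (2) there are three cases.

- If $\phi=\mu$, then $\Pi=(\phi-w)^2=(r\zeta+b)^2$.
- If $\phi<\mu$, then $x_l=0$ and $w\le0\le\phi$. Hence $\Pi\ge(\phi-w)^2$.
- If $\phi>\mu$, then $\phi\le0$ and $j$ is empty, so $\zeta>0$. Thus $w\le\xi<\mu<\phi\le0$. Hence $\Pi\ge(r\zeta+b)^2$ and $|\phi|\le|w|$.

In every case
$$\Pi\ge0,\qquad |\phi|\le|w|+\sqrt\Pi,\qquad x_l|r\zeta+b|\le x_l\sqrt\Pi. \tag{7}$$

*Convergence.* By (4), (6) and (7), the function
$$V=H(x)+\sum_{\text{core edges}}\frac{\xi_{ij}^2}{2k_{ij}}+\sum_{l\text{ raised}}S_l$$
is nonincreasing and bounded below. It does not bound $b$, so we argue directly instead of using an invariance principle.

On core edges, $\xi_{ij}$ is bounded and $\zeta_{ij}\in L^2$. At each raised leaf, $w$ is bounded, $\Pi\in L^1$, and $x_lb\in L^1\cap L^\infty$. By (7), $x_l\zeta\in L^2$, and every flow is the sum of a bounded function and an $L^2$ function. Hence $x$ and $y$ are uniformly continuous. Barbalat's lemma gives $\zeta_{ij}\to0$ on core edges and $x_l\zeta\to0$ at raised leaves.

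Let $x^*$ be a limit point of $x(t)$. At $x^*$ the core has a common pressure $\beta$, and each raised leaf is either empty or has pressure $\beta$. If $\beta<\alpha$, then $x^*<\bar x$, which contradicts conservation of $M$. So $\beta\ge\alpha$.

For a raised leaf $l$, the limit points of $x_l(t)$ thus form an interval contained in $\{0\}\cup[\bar x_l,\infty)$. Suppose that $x_l\to0$. Then $\limsup\dot\xi\le k(a_l-\alpha)<0$, so $w\le\xi\to-\infty$. This is impossible because $w$ is bounded.

Every limit point therefore satisfies $x^*\ge\bar x>0$, and Lemma 3 applies. ∎

### B. Proof of Theorem 6

We change variables so that a maximum principle holds.

Put $v=y-\alpha\mathbf 1$ and $\mathcal L=C^{-1}BRB^T$. Say that a vector $u$ has *zero mean* if $\mathbf 1^TCu=0$. The vector $v$ has zero mean. Let $p$ be the zero-mean solution of $BRB^Tp=-B\xi$. Then
$$\dot v=-\mathcal L(v+p)+f,\qquad T\dot p=v,\qquad f:=C^{-1}B(\phi-\mu).$$
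By (2), $f_i\le0$ whenever $x_i>0$.

Define $w$ and $\tilde w$, with zero initial values, by
$$\dot w=-\mathcal Lw+v/T,\qquad T\dot{\tilde w}=w-\tilde w.$$
The zero-mean vectors $u=v+p-w$ and $\tilde u=p-\tilde w$ satisfy
$$\dot u=-\mathcal Lu+f,\qquad T\dot{\tilde u}=u-\tilde u. \tag{8}$$

In the norm $\|v\|_C^2=v^TCv$ we have
$$\|v\|_C^2=\sum_i\frac{(x_i-\bar x_i)^2}{c_i}\le \frac{2M^2}{c_{\min}}.$$
In this norm $e^{-t\mathcal L}$ contracts zero-mean vectors by the factor $e^{-\lambda_2t}$. Hence $|w_i|$ and $|\tilde w_i|$ are at most $\sqrt2M/(T\lambda_2c_{\min})$. Since $u-\tilde u=v-w+\tilde w$, condition (5) gives
$$x_i=0\ \Longrightarrow\ u_i\le\tilde u_i-\sigma,\qquad \sigma:=\Big(1-\frac{2\sqrt2}{3}\Big)(\alpha-\max_ja_j)>0. \tag{9}$$

Let $W=\max_i\max(u_i,\tilde u_i)\ge0$. If $\tilde u_i=W$, then $\dot{\tilde u}_i\le0$ by (8). If $u_i=W$, then $x_i>0$ by (9), and so $\dot u_i\le0$. Thus $W$ decreases to a limit $W_\infty\ge0$.

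Fix $t_0$, and for $t\ge t_0$ put
$$q_i=\min\big(\sigma,\,W(t_0)-u_i\big)\ge0.$$
Where $q_i<\sigma$, (9) shows that $x_i>0$, and (8) gives $\dot q_i\ge-(\mathcal Lq)_i$. Almost everywhere on $\{q_i=\sigma\}$ we have $\dot q_i=0\ge-(\mathcal Lq)_i$. The matrices $e^{-t\mathcal L}$ are stochastic, so
$$q(t)\ge e^{-(t-t_0)\mathcal L}q(t_0).$$

Since $u$ has zero mean, some entry of $q(t_0)$ is at least $\min(\sigma,W(t_0))$. By connectivity, the smallest entry $\vartheta$ of $e^{-\mathcal L}$ is positive. Therefore
$$u_i(t)\le W(t_0)-\vartheta\min(\sigma,W(t_0))\qquad\text{for all }i\text{ and }t\ge t_0+1.$$
By (8) the same bound holds for $\limsup\tilde u_i$, and hence for $W_\infty$. Letting $t_0\to\infty$ gives $W_\infty=0$.

The zero-mean vectors $u$ and $\tilde u$ therefore tend to zero. By (9) no vertex is empty for large $t$, and Lemma 3 applies. ∎

## VII. THE CONSTRUCTION OF OSCILLATIONS

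We now prove Theorem 5(ii). Take a shortest path from a non-leaf with nonminimal floor to a vertex with minimal floor. The floor drops along some edge of this path, and the upper end of that edge is not a leaf. We may therefore label the vertices so that vertex 1 has distinct neighbors 2 and 3, with $a_1>a_2$.

We use tanks of the form (3). After multiplying $x,y,\xi,\phi,a,\alpha$ by a common positive constant, we may assume $\alpha-a_1=1$. Put
$$v=y-\alpha\mathbf 1,\qquad \delta=a_1-a_2>0.$$
Vertex 1 is empty when $v_1=-1$, and vertex 2 is empty when $v_2=-1-\delta$.

Vertex 3 will be a large reservoir. Vertices 1 and 2 will carry two lightly damped modes with frequency ratio close to $1:N$, and vertex 1 will approach its floor twice per cycle. Flow withheld from vertex 2 at one of these moments supplies energy, by (4). Flow withheld from vertex 3 at the other removes energy. We use first-order averaging, in the spirit of [10], to show that this balance can be maintained. All estimates are proved directly.

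### A. Reference oscillations

Let $N\ge2$ be an integer, $s\in(0,\pi/2)$ and $\tau=s/N$. Define $A$ and $D$ by
$$A\cos\tau-D\cos s=1,\qquad A\sin\tau=ND\sin s. \tag{10}$$
Explicitly,
$$(A,D)=\frac{(N\sin s,\ \sin\tau)}{N\sin s\cos\tau-\sin\tau\cos s},$$
so $D>0$ and $A>1$. By (10), the function
$$U_s(t)=1-A\cos t+D\cos Nt$$
and its derivative vanish at $t=\pm\tau$.

We regard $\mathbb C^2$ as a real vector space, and put
$$\rho=\frac{N^2+1}{N^2-1},\qquad g_-=\Big(\frac12,\frac12\Big),\qquad g_+=(\gamma_1,\gamma_2)=\Big(\frac{1-\rho}2,\frac{1+\rho}2\Big),$$
$$\Lambda=\operatorname{diag}(\mathrm i,\mathrm iN),\qquad G=\operatorname{diag}(-N^{-4},-1+\mathrm i),$$
$$z_s=(-A,D),\qquad d_\pm=e^{\mp\tau\Lambda}g_\pm,\qquad \psi_\pm(Z)=\operatorname{Re}\big(e^{\pm\mathrm i\tau}Z_1+e^{\pm\mathrm is}Z_2\big).$$
Note that $\gamma_2=-N^2\gamma_1$ and $\psi_\pm(d_\pm)=1$. Primes on $A$, $D$ and $z_s$ denote derivatives with respect to $s$.

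**Lemma 7.** There are an even integer $N$ and an interval $\mathcal I=[s_0,s_1]\subset(0,\pi/2)$ such that the following hold for $s\in\mathcal I$.

(a) $U_s\ge0$. Its zeros are $\pm\tau$ modulo $2\pi$, and its second derivative is positive there.

(b) $\rho(A+D)<1+\delta$, and the numbers $\beta_\pm:=\psi_\pm(d_\mp)$ satisfy $|\beta_\pm|\le\frac34$.

(c) The vectors $d_-,d_+,z_s',\Lambda z_s$ form a real basis of $\mathbb C^2$. The real functions $\lambda_\pm,F,\Omega$ of $s$ defined by
$$Gz_s+\lambda_-d_-+\lambda_+d_+=Fz_s'+\Omega\Lambda z_s \tag{11}$$
satisfy $\lambda_\pm>0$ on $\mathcal I$ and $F(s_0)>0>F(s_1)$.

*Proof.* (a) We have
$$\frac{dU_s}{dt}=\sin t\,\Big(A-ND\,\frac{\sin Nt}{\sin t}\Big),\qquad \frac{\sin Nt}{\sin t}=\sum_{j=0}^{N-1}\cos\big((N-1-2j)t\big).$$
The sum has negative derivative on $(0,\pi/N]$. So $\tau$ is the only minimum of $U_s$ on $[0,\pi/N]$, and it is nondegenerate. On $[\pi/N,\pi]$ we have
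$$U_s\ge1-A\cos(\pi/N)-D=U_s(\pi/N)>0.$$
Since $U_s$ is even and $2\pi$-periodic, (a) follows.

(b) Restrict $s$ to $[\pi/5,\pi/3]$ and let $N\to\infty$. Then $A\to1$ and $N^2D\to s/\sin s$ in $C^1$. Moreover, uniformly in $s$,
$$\beta_+=\tfrac12(\cos2\tau+\cos2s)\to\cos^2s,\qquad \beta_-=\gamma_1\cos2\tau+\gamma_2\cos2s\to\cos2s.$$
For large $N$ this gives (b), and also $D'>0$.

(c) By (10) and its derivative in $s$, both $\psi_\pm$ vanish on $\Lambda z_s$ and on $z_s'$. These two vectors are nonzero, and are imaginary and real respectively. Since $\beta_+\beta_-\ne1$, the four vectors form a basis.

Applying $\psi_\pm$ to (11) gives
$$\lambda_\pm+\beta_\pm\lambda_\mp=D(\cos s\pm\sin s)-N^{-4}A\cos\tau.$$
Hence, uniformly as $N\to\infty$,
$$\frac{\lambda_-}{D}\to\frac{2\cos s\,(\sin s-\cos s)}{\sin s\,(1+2\cos^2s)},\qquad \frac{\lambda_+}{D}\to\frac{1+\cos^2s+\sin s\cos s}{\sin s\,(1+2\cos^2s)}.$$
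The real part of (11) reads
$$\begin{aligned}N^{-4}A+(\tfrac12\lambda_-+\gamma_1\lambda_+)\cos\tau&=-FA',\\ -D+(\tfrac12\lambda_-+\gamma_2\lambda_+)\cos s&=FD'.\end{aligned} \tag{12}$$
The second equation yields
$$\frac{FD'}{D}\to\frac{\cot s-1}{1+2\cos^2s}.$$

Fix a large even $N$, so that $F(\pi/5)>0>F(\pi/3)$. As $F$ is analytic, it has an isolated zero $s_*$ at which it changes from positive to negative. Solving (12) at $s_*$ and using (10), we find
$$\rho\lambda_+=\frac D{\cos s}+\frac{A}{N^4\cos\tau}>0,\qquad \frac{N^2+1}{2}\lambda_-=\frac{D}{\cos s}\Big(1-\frac{\sin2N\tau}{N\sin2\tau}\Big)>0.$$
A small interval around $s_*$ therefore has the required properties. ∎

### B. Choice of the capacities and gains

Fix $N$ and $\mathcal I$ as in Lemma 7. For small $\varepsilon>0$ put
$$\omega=N+\varepsilon,\qquad \rho_\varepsilon=\frac{\omega^2+1}{\omega^2-1},\qquad \kappa=\frac{\omega^2+1}2.$$
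Choose
$$c_2=\rho_\varepsilon^{-2},\qquad c_3=\varepsilon^{-2},\qquad c_i=1\ \text{ for } i\ne2,3,$$
$$k_{12}=\kappa c_2,\qquad k_{13}=\kappa(1-c_2),\qquad r_{12}=\varepsilon/\gamma_2^2,\qquad r_{13}=\varepsilon^2.$$
All other edges are called *minor*, and have $r_{ij}=\varepsilon^2$ and $k_{ij}=\varepsilon^4$. Below, the constants in $O(\cdot)$ do not depend on $\varepsilon$, on $s\in\mathcal I$, on time or on the solution.

Replace $(v_1,v_2,\xi_{12},\xi_{13})$ by the coordinates $z\in\mathbb C^2$ defined by
$$\begin{aligned}v_1&=\operatorname{Re}(z_1+z_2),& \xi_{12}+\xi_{13}&=\operatorname{Im}(z_1+\omega z_2),\\ v_2&=\rho_\varepsilon\operatorname{Re}(z_1-z_2),\qquad& \rho_\varepsilon\xi_{12}&=-\operatorname{Im}(z_1-\omega z_2).\end{aligned} \tag{13}$$
Since $\kappa(1-1/\rho_\varepsilon)=1$ and $\kappa(1+1/\rho_\varepsilon)=\omega^2$, the undamped equations
$$\dot v_1=-\xi_{12}-\xi_{13},\quad c_2\dot v_2=\xi_{12},\quad \dot\xi_{12}=k_{12}(v_1-v_2),\quad \dot\xi_{13}=k_{13}v_1$$
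become $\dot z_1=\mathrm iz_1$ and $\dot z_2=\mathrm i\omega z_2$.

Now consider a solution of the full network with level $\alpha$. For the moment, assume that
$$|v_i|\le\varepsilon^{1/4}\ \text{ for }i\ge3,\qquad |\xi_{ij}|\le\varepsilon^2\ \text{ on minor edges}. \tag{14}$$
Then no vertex $i\ge3$ is empty. The flows on minor edges are $O(\varepsilon^2(1+|z|))$. The same bound holds for $v_3$, because $\sum_ic_iv_i=0$.

Denote the withheld flows by
$$\ell_-=\mu_{13}-\phi_{13},\qquad \ell_+=\mu_{12}-\phi_{12}.$$
Both are nonnegative while vertex 2 is not empty. They add $\ell_-+\ell_+$ to $\dot v_1$ and $-\rho_\varepsilon^2\ell_+$ to $\dot v_2$. The damping flow $r_{12}(v_1-v_2)$ enters in the same way as $-\ell_+$. Consequently
$$\dot z=\Lambda z+\varepsilon Q(z)+\ell_-g_-+\ell_+g_++O\big(\varepsilon^2(1+|z|)+\varepsilon|\ell_+|\big), \tag{15}$$
where
$$Q(z)=(0,\mathrm iz_2)-2\gamma_2^{-2}\operatorname{Re}(\gamma_1z_1+\gamma_2z_2)\,g_+.$$

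Finally, define
$$P_s(t)=\int_{-\pi}^te^{-t'\Lambda}Q(e^{t'\Lambda}z_s)\,dt'.$$
The nonconstant harmonics integrate to zero over a period, and $\gamma_1^2/\gamma_2^2=N^{-4}$. Hence
$$P_s(\pi)=2\pi Gz_s. \tag{16}$$

### C. One cycle

Let $C_0$ be a common upper bound for $|\psi_\pm(P_s(\pm\tau))|$ and $2\pi\lambda_\pm(s)$ on $\mathcal I$, and put $\Gamma=8C_0+8$. Define
$$\Phi(s,\nu_-,\nu_+,\varphi)=e^{\varphi\Lambda}\big(z_s+\nu_-d_-(s)+\nu_+d_+(s)\big),$$
$$\Sigma=\{\Phi(s,\varepsilon h_-,\varepsilon h_+,\varphi):\ s\in\mathcal I,\ |h_\pm|\le\Gamma,\ |\varphi+\pi|\le\varepsilon\}.$$
By Lemma 7(c), $\Phi$ is a local diffeomorphism near $\nu_\pm=0$, uniformly for $s\in\mathcal I$. In particular, $\Sigma$ has nonempty interior.

**Lemma 8.** Let $\varepsilon$ be sufficiently small. Suppose that at some instant $z\in\Sigma$, with parameters $s,h_\pm,\varphi$, and reset the clock so that this instant is $t=\varphi$. Put $t_1=\pi-2\pi\varepsilon\Omega(s)$. On $[\varphi,t_1]$, for as long as (14) holds,

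- $z(t)=e^{t\Lambda}z_s+O(\varepsilon)$;
- vertex 2 is not empty;
- vertex 1 is empty for a total time $O(\sqrt\varepsilon)$.

If (14) holds up to $t_1$, then $z(t_1)\in\Sigma$.

*Proof.* Put
$$Z(t)=e^{-t\Lambda}z(t),\qquad h_\pm(t)=h_\pm+\varepsilon^{-1}\int_\varphi^t\ell_\pm\,dt'.$$
We work on the stated interval, but stop if vertex 2 becomes empty or one of $h_\pm(t)$ reaches $2\Gamma$. Until then, the functions $h_\pm(t)$ are nondecreasing and $\int\ell_\pm\le3\Gamma\varepsilon$.

Gronwall's inequality applied to (15) gives $Z=z_s+O(\varepsilon)$. Hence
$$|v_2|\le\rho(A+D)+O(\varepsilon)<1+\delta,$$
so vertex 2 does not cause the stop.

*Location of the withheld flows.* We have $x_1=1+v_1=U_s(t)+O(\varepsilon)$. By Lemma 7(a), vertex 1 can be empty only in two windows $t=\pm\tau+O(\sqrt\varepsilon)$. In these windows, (10) and (13) give
$$\mu_{12}=\pm\frac{2A\sin\tau}{\rho}+O(\sqrt\varepsilon),\qquad \mu_{13}=\mp\frac{2A\sin\tau}{\rho}+O(\sqrt\varepsilon).$$
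By (2), $\ell_+$ vanishes outside the window at $\tau$, and $\ell_-$ vanishes outside the window at $-\tau$. Integrating (15) now gives
$$Z(t)=z_s+\varepsilon\big(h_-(t)d_-+h_+(t)d_++P_s(t)\big)+O(\varepsilon^{3/2}). \tag{17}$$
In the window at $\pm\tau$ it follows that
$$\big|\varepsilon^{-1}\big(x_1(t)-U_s(t)\big)-h_\pm(t)-\beta_\pm h_\mp(t)\big|\le C_0+1. \tag{18}$$

*Size of the withheld flows.* Let $\bar h$ be the maximum of $\Gamma$ and all values of $h_\pm(t)$, so that $|h_\pm(t)|\le\bar h$. The function $h_\pm$ increases only at times in its own window at which $x_1=0$. At such times, (18) and $U_s\ge0$ give $h_\pm(t)\le\frac34\bar h+C_0+1$. Thus
$$\bar h\le\max\big(\Gamma,\tfrac34\bar h+C_0+1\big),$$
which forces $\bar h=\Gamma$. The stop therefore never occurs, and the three assertions follow.

Suppose now that (14) holds up to $t_1$. At $t=\pm\tau$ we have $U_s=0\le x_1$, so (18) also bounds $h_\pm(\pm\tau)$ from below. By monotonicity,
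$$-\tfrac34\Gamma-C_0-1\le h_\pm(t_1)\le\Gamma. \tag{19}$$

*The return.* Substituting (16) and (11) into (17) gives
$$Z(t_1)=z_s+\varepsilon\sum_\pm\big(h_\pm(t_1)-2\pi\lambda_\pm\big)d_\pm+2\pi\varepsilon\big(Fz_s'+\Omega\Lambda z_s\big)+O(\varepsilon^{3/2}).$$
By the inverse function theorem, $Z(t_1)=\Phi(\hat s,\varepsilon\hat h_-,\varepsilon\hat h_+,\hat\varphi)$, where
$$\begin{aligned}\hat s&=s+2\pi\varepsilon F(s)+O(\varepsilon^{3/2}),\\ \hat h_\pm&=h_\pm(t_1)-2\pi\lambda_\pm(s)+O(\sqrt\varepsilon),\\ \hat\varphi&=2\pi\varepsilon\Omega(s)+O(\varepsilon^{3/2}).\end{aligned}$$

Since $F(s_0)>0>F(s_1)$, we have $\hat s\in\mathcal I$ for small $\varepsilon$. Since $\lambda_\pm$ is bounded below by a positive constant, (19) gives $\hat h_\pm\le\Gamma$. It also gives $\hat h_\pm\ge-\frac34\Gamma-2C_0-2=-\Gamma$.

Finally, $z(t_1)=e^{t_1\Lambda}Z(t_1)$ has phase $t_1+\hat\varphi=\pi+O(\varepsilon^{3/2})$, and $\Phi$ is $2\pi$-periodic in the phase. Hence $z(t_1)\in\Sigma$. ∎

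### D. Proof of Theorem 5(ii)

Let $\mathcal O$ consist of the states of level $\alpha$ for which
$$z\in\operatorname{int}\Sigma,\qquad |v_i|<\varepsilon\ \text{ for }i\ge4,\qquad |\xi_{ij}|<\varepsilon^3\ \text{ on minor edges}.$$
The level determines $v_3=O(\varepsilon^2)$. For small $\varepsilon$, these conditions imply $x>0$ and strict inequalities in (14). So $\mathcal O$ is nonempty and relatively open.

Take any solution starting in $\mathcal O$, and any interval $[0,t_*]$ on which (14) holds. We show that (14) holds strictly on this interval.

By Lemma 8, the interval splits into cycles of length $2\pi+O(\varepsilon)$, the last of which may be incomplete. Throughout, $z$ is bounded, $v_3=O(\varepsilon^2)$, and only vertex 1 can be empty.

If $n\ge4$, put $\chi_i=\varepsilon^{-2}\sum_j\xi_{ij}$ for $i\ge4$, and let $X=((v_i)_{i\ge4},\chi)$. Let $L_0$ be the principal submatrix of $BB^T$ on these vertices. It is positive definite because $\mathcal G$ is connected. From (1),
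$$\dot X=\varepsilon^2\big(\mathcal AX+f(t)\big),\qquad \mathcal A=\begin{bmatrix}-L_0&-I\\ L_0&0\end{bmatrix}.$$
The eigenvalues of $\mathcal A$ are the roots $\varsigma$ of $\varsigma^2+\lambda\varsigma+\lambda=0$, where $\lambda>0$ runs over the eigenvalues of $L_0$. So $\mathcal A$ is Hurwitz.

The input $f$ is a fixed linear combination of $v_1,v_2,v_3$ and the terms $\varepsilon^{-2}(\mu_{1j}-\phi_{1j})$ with $j\ge4$. The latter are bounded and vanish unless vertex 1 is empty. By Lemma 8, $f$ is bounded and its integral over each complete cycle is $O(\sqrt\varepsilon)$.

Let $f_0$ equal the average of $f$ on each complete cycle, and zero on the incomplete one. Then $f_0=O(\sqrt\varepsilon)$ and $f_1:=\int_0^t(f-f_0)=O(1)$. The vector $Y=X-\varepsilon^2f_1$ satisfies
$$\dot Y=\varepsilon^2\big(\mathcal AY+O(\sqrt\varepsilon)\big),\qquad Y(0)=O(\varepsilon).$$
Variation of constants gives $X=O(\sqrt\varepsilon)$, uniformly in $t_*$.

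To bound the individual integrators, put $p_i(t)=\int_0^t(v_i-v_3)$, so that
$$\xi_{ij}(t)-\xi_{ij}(0)=k_{ij}(p_i-p_j).$$
We have $p_3=0$, and boundedness of $z$ gives $p_1,p_2=O(1)$. If $n\ge4$, then
$$\chi(t)-\chi(0)=\varepsilon^2\big(L_0(p_i)_{i\ge4}+O(1)\big),$$
so $p_i=O(\varepsilon^{-3/2})$ for $i\ge4$. Hence $\xi_{ij}=O(\varepsilon^{5/2})$ on every minor edge.

For small $\varepsilon$, independent of $t_*$, all inequalities in (14) are therefore strict. By continuity (14) holds for all time, and the cycles continue forever.

Since $N$ is even, each cycle ends with $v_1=A+D+O(\varepsilon)>1$, that is, with $y_1>2\alpha-a_1$. So the solution does not reach consensus. By Lemma 3, some vertex is empty at arbitrarily large times, and this can only be vertex 1. ∎

**Remark 9.** These oscillations cannot be detected by linearization. On the states of level $\alpha$, the energy of Section IV has a strict minimum at $(\bar x,0)$, and no vertex is empty near that point. So for all floors and gains, the solutions starting nearby reach consensus.

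## VIII. CONCLUSIONS

For closed networks on connected simple graphs with linear PI controllers, we have determined which lower bounds guarantee consensus from all feasible states, for all storage functions and gains. Only leaves may have a floor above the minimum. Any other configuration admits capacities and gains for which no division of the shortages among the outgoing edges prevents sustained oscillation. For cylindrical tanks, a common integral time satisfying (5) gives consensus for arbitrary floors.

The construction uses light damping and widely separated parameters, and we have not shown that the oscillations are periodic. Networks with external in/outflows, and tuning rules for noncylindrical tanks, remain to be studied.

## REFERENCES

[1] J. Wei and A. J. van der Schaft, "Constrained proportional integral control of dynamical distribution networks with state constraints," arXiv:1403.5198, 2014.

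[2] J. Wei and A. J. van der Schaft, "Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows," arXiv:1303.4554, 2013.

[3] J. Wei and A. J. van der Schaft, "A graphic condition for the stability of dynamical distribution networks with flow constraints," arXiv:1403.5203, 2014.

[4] C. De Persis, "Balancing time-varying demand-supply in distribution networks: an internal model approach," arXiv:1302.0741, 2013.

[5] S. Trip, T. Scholten and C. De Persis, "Optimal regulation of flow networks with transient constraints," arXiv:1708.00728, 2017.

[6] F. Agner and A. Rantzer, "On PI-control in capacity-limited networks," arXiv:2411.14077, 2024.

[7] G. Como and G. Nilsson, "On the well-posedness of dynamical flow networks with feedback-controlled outflows," arXiv:2001.06097, 2020.

[8] L. Eisenberg and T. H. Noe, "Systemic risk in financial systems," *Management Science*, vol. 47, pp. 236–249, 2001.

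[9] R. T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," *Mathematical Programming*, vol. 5, pp. 354–373, 1973.

[10] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.
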